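\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\begin{document}
\title{Model Predictive Control with Preview for Fully Actuated Systems: Recursive Feasibility from Volume Instead of Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for model predictive control (MPC) with disturbance preview usually rest on a robust invariant terminal set. No such set exists when the disturbance can overpower the input at every state. This paper replaces invariance by a condition on volume. The plant is $x^+=g(x,w)+u$, with continuous $g$ and exact preview, constrained to a convex body $\X\subset\mathbb{R}^n$, $n\ge2$. The input may be weak but acts in all directions: its range contains $a(\X-\X)$, where $0<a\le1/2$. The drift $g$ may be arbitrarily strong, but in one step it reduces the volume of any set inside $\X$ by at most $\delta\,\mathrm{vol}(\X)$. For $\delta\le a/5$ we construct a recursively feasible MPC algorithm whose preview length is $O(1+(\delta/a^n)^{1/(n-1)})$ for fixed $n$, whatever the amplitude or Lipschitz constant of the drift. It is initially feasible on at least half of $\X$. It is also input-to-state stable if the undisturbed drift is a volume-preserving homeomorphism of $\X$ fixing the origin. In the worst case over this class, no controller needs a smaller order of preview, and for $\delta>a$ even infinite preview can fail.
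\end{abstract}

\section{Introduction}

Preview allows a predictive controller to use a disturbance as well as to reject it. This is the motivation of Fang and Chen \cite{1}, who prove recursive feasibility and input-to-state stability (ISS) for nonlinear MPC with preview. As in the classical theory \cite{2}, their proof needs a terminal set that can be kept invariant against every disturbance. The guarantee therefore covers only plants that can already be operated safely without preview. It does not say when preview makes safe operation possible, or how much preview is then needed. Earlier work related to these two questions falls into two groups.

The first group starts from invariance or controllability. Monasterios and Trodden \cite{3} adapt the terminal conditions of linear MPC to the preview, assuming that the disturbance changes by a limited amount between samples. Liu and Ozay \cite{4,5} study invariant sets of the plant augmented with its preview. For linear plants they prove that the projections of these sets converge exponentially as the preview grows, assuming that some finite preview is already enough. Regret bounds such as \cite{6,7} measure the effect of preview on cost, for unconstrained plants or under regularity conditions near the optimal trajectory.

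The second group concerns weak vehicles in strong flows. Receding-horizon planning on ocean forecasts steers vessels through currents many times faster than their propulsion \cite{8}. Doering et al.\ \cite{9} note that no robust control invariant set exists in their setting, and they assess safety by simulation. In the theory of the G-equation, the isoperimetric inequality shows that reachable sets in an incompressible flow grow in volume \cite{10}. Burago, Ivanov and Novikov \cite{11} weigh this growth against the flux through the boundary of a cube. They prove that a slow swimmer can reach any point in a bounded incompressible flow with small mean drift. There the flow is given for all time, the state is unconstrained, and the constants depend on the speed of the flow.

We borrow this comparison of growth with flux. On its own, it shows that for each disturbance sequence some trajectory satisfies the constraints forever. But that trajectory may depend on the whole future, whereas a controller must commit to an input after seeing a finite window. The difference is real even for finite automata. There, knowing the whole future may suffice when no finite preview does, and a sufficient finite preview may have to be exponential in the number of states \cite{12}.

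This paper closes the gap for fully actuated plants with convex state constraints and exact preview. Its terminal condition asks for a state from which a large volume can be reached. Preferring states with many possible futures is a known heuristic \cite{13}, and volume transport has been used to certify convergence \cite{14}. Here the condition is shown to be recursively feasible against all disturbances. The contributions are as follows.

(1) Let the input be able to move the state a fraction $a\le1/2$ of the way across $\X$ in any direction, and let the drift lose at most a fraction $\delta$ of the volume of $\X$ per step. If $\delta\le a/5$, then MPC with a finite, explicit preview is recursively feasible (Theorem 2). Neither smoothness of the drift nor any limit on its amplitude relative to the input is needed. If the undisturbed drift is a volume-preserving homeomorphism of $\X$ fixing the origin, the closed loop is also ISS (Theorem 3).

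(2) For fixed $n\ge2$ and $\delta\le a/5$, the least preview that serves all such plants has the order $1+(\delta/a^n)^{1/(n-1)}$. The threshold on $\delta$ is tight within a factor of five. The lower bounds apply to all controllers and use volume-preserving drifts (Theorem 4).

(3) The construction uses a \emph{terminal family} of sets in place of an invariant set. For any continuous plant with compact constraints, a safe controller with preview $N$ yields such a family, and hence a recursively feasible MPC algorithm with preview $2N+1$ (Theorem 1). This part adapts the block decomposition used for delay games \cite{12,15}.

Section II formulates the problem. Section III gives the algorithm and the proofs. Section IV treats computation and preview errors, Section V gives an example, and Section VI concludes.

\emph{Notations:} A PC-set is a compact convex set with the origin in its interior. Sums of sets are Minkowski sums, and $D=\X-\X$. The measure $\mu$ is Lebesgue measure on $\X$, scaled so that $\mu(\X)=1$. Integrals are over $\X$ and with respect to $\mu$ unless stated otherwise. We write $t_+=\max\{t,0\}$ and $\|x\|_Q^2=x^TQx$. For a sequence $\w$, the entries with indices $i,\dots,j-1$ are denoted by $\w_{[i,j)}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{16}.

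\section{Problem Formulation}

\subsection{Controlled plant}

The plant and its constraints are
\begin{equation}
x(k+1)=f(x(k),u(k),w(k)),\qquad x(k)\in\X\subset\mathbb R^n,\quad u(k)\in\U,\quad w(k)\in\W. \tag{1}
\end{equation}

\emph{Assumption 1.} The map $f$ is continuous, and $\X$, $\U$, $\W$ are PC-sets.

\emph{Assumption 2.} At time $k$ the controller knows $x(k)$ and $w(k),\dots,w(k+N-1)$ exactly. Later disturbances are arbitrary elements of $\W$.

The main results concern the following class.

\emph{Assumption 3.} We have $n\ge2$ and $f(x,u,w)=g(x,w)+u$. There are numbers $0<a\le1/2$ and $\delta\ge0$ such that
\begin{equation}
aD\subseteq\U \tag{2}
\end{equation}
and
\begin{equation}
\mu\big(g(A,w)\cap\X\big)\ge\mu(A)-\delta\quad\text{for all compact }A\subseteq\X\text{ and all }w\in\W. \tag{3}
\end{equation}
We call $a$ the \emph{authority} and $\delta$ the \emph{leak}. The last assumption is used only for stability.

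\emph{Assumption 4.} The map $g_0=g(\cdot,0)$ is a volume-preserving homeomorphism of $\X$ onto itself, and $g_0(0)=0$.

\emph{Remark 1.} If $g(\cdot,w)$ is a volume-preserving homeomorphism of $\mathbb R^n$, then (3) says that at most a fraction $\delta$ of $\X$ is mapped out of $\X$. Motion inside $\X$ is unrestricted and may be chaotic. Compression is also allowed. For injective $C^1$ maps, a change of variables shows that (3) holds if
\[
\int\big(1-|\det\partial_xg(x,w)|\,1_{\X}(g(x,w))\big)_+\le\delta\quad\text{for all }w\in\W.
\]

\subsection{Definitions and Lemmas}

For $A\subseteq\X$ let $\R(A,w)=f(A,\U,w)\cap\X$. For a finite sequence $\w$, the set $\R(A,\w)$ is obtained by applying these maps in order, and it equals $A$ for the empty sequence. It consists of the states that can be reached from $A$ without violating the constraints, and it is compact if $A$ is. We write $\R(x,\w)$ for $\R(\{x\},\w)$.

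\emph{Definition 1. (Safety with preview)} The plant is \emph{safe with preview} $N\ge1$ if one can choose $x(0)$ as a function of $\w_{[0,N)}$, and $u(k)\in\U$ as a function of $\w_{[0,k+N)}$, so that $x(k)\in\X$ for all $k\ge0$ and all disturbance sequences $\w$.

The freedom to choose $x(0)$ plays the role of initial feasibility in MPC.

\emph{Definition 2. (Terminal family)} Let $\F$ be a nonempty collection of nonempty subsets of $\X$, closed under taking supersets in $\X$. For $\w\in\W^L$, where $L\ge1$, put
\begin{equation}
G(\w)=\{x\in\X:\R(x,\w)\in\F\}. \tag{4}
\end{equation}
Then $\F$ is a \emph{terminal family of order} $L$ if $A\cap G(\w)\ne\emptyset$ for all $A\in\F$ and all $\w\in\W^L$.

For example, the sets that meet a given robust control invariant set form a terminal family of order one. We shall use instead
\[
\F_\nu=\{A\subseteq\X: A\text{ contains a compact set of measure at least }\nu\},
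\]
for which $G(\w)=\{x:\mu(\R(x,\w))\ge\nu\}$.

For $0<b\le1$ and $A\subseteq\X$ define $T_bA=(A+bD)\cap\X$. Then $A\subseteq T_bA$ and $T_bT_{b'}A\subseteq T_{b+b'}A$. Since $D=-D$, for $x,y\in\X$ we have $y\in T_b\{x\}$ if and only if $x\in T_b\{y\}$. Define also
\[
\eta(\alpha)=n(\alpha^{-1/n}-1),\qquad 0<\alpha\le1.
\]
This function is decreasing, and $\eta(\alpha)\ge\ln(1/\alpha)$. The product $\alpha\eta(\alpha)$ increases for $\alpha\le(1-1/n)^n$, and hence on $(0,1/4]$ when $n\ge2$.

\emph{Lemma 1.} Every nonempty compact $A\subseteq\X$ satisfies
\begin{equation}
\mu(T_bA)^{1/n}\ge(1-b)\mu(A)^{1/n}+b. \tag{5}
\end{equation}
If $E,E'\subseteq\X$ are Borel sets with $T_bE\subseteq E'$ and $\mu(E)\le\alpha$, then $\mu(E')\ge(1+b\eta(\alpha))\mu(E)$.

\emph{Proof:} The Brunn--Minkowski inequality \cite{17} states that $\mathrm{vol}(A+B)^{1/n}\ge\mathrm{vol}(A)^{1/n}+\mathrm{vol}(B)^{1/n}$ for nonempty compact sets. By convexity $(1-b)A+b\X\subseteq T_bA$, which gives (5). Bernoulli's inequality gives $((1-b)t^{1/n}+b)^n\ge t(1+b\eta(t))$ for $0<t\le1$. Apply this to compact subsets of $E$ and take the supremum. \hfill$\square$

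\section{MPC Framework With a Terminal Family}

\subsection{Design of the MPC algorithm}

Let $\F$ be a terminal family of order $L$. For $\w\in\W^{2L}$ define
\begin{equation}
\X_f(\w)=\mathrm{cl}\,\big\{x\in\X:\ \R(x,\w_{[0,j)})\cap G(\w_{[j,j+L)})\ne\emptyset\ \text{ for some }0\le j\le L\big\}. \tag{6}
\end{equation}
Choose a control horizon $H\ge1$, and let the preview length be $N=H+2L$. At time $k$ the algorithm solves
\begin{equation}
V^0(k)=\min\ \sum_{i=0}^{H-1}l\big(x(k+i|k),u(k+i|k)\big)+V_f\big(x(k+H|k)\big) \tag{7}
\end{equation}
subject to
\begin{equation}
\left\{\begin{array}{l}
x(k|k)=x(k),\\
x(k+i+1|k)=f(x(k+i|k),u(k+i|k),w(k+i)),\\
x(k+i|k)\in\X,\quad u(k+i|k)\in\U,\qquad i=0,\dots,H-1,\\
x(k+H|k)\in\X_f(\w_{[k+H,k+N)}),
\end{array}\right. \tag{8}
\end{equation}
and applies the first optimal input. Here $l(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R>0$, and $V_f\ge0$ is bounded and lower semicontinuous. The minimum is attained whenever (8) is feasible. Feasibility does not depend on the costs.

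\subsection{Design of terminal conditions}

The set (6) moves with the preview in the following way.

\emph{Lemma 2.} Let Assumption 1 hold and let $x\in\X_f(w_0,\dots,w_{2L-1})$. Then there is $u\in\U$ such that $f(x,u,w_0)\in\X_f(w_1,\dots,w_{2L})$ for every $w_{2L}\in\W$.

\emph{Proof:} Suppose first that $x$ satisfies the condition in (6) for some $j$. If $j=0$, then $\R(x,\w_{[0,L)})$ belongs to $\F$ and so meets $G(\w_{[L,2L)})$. The condition then holds with $j=L$ too. We may therefore assume $j\ge1$. Let $u$ be the first input of an admissible trajectory from $x$ to $G(\w_{[j,j+L)})$. The successor satisfies the condition for the shifted sequence with index $j-1$, and this does not involve $w_{2L}$. For $x$ in the closure, pass to a convergent subsequence of such inputs. \hfill$\square$

The main task is to show that $\F_\nu$ is a terminal family. Given a set of volume $\nu$, we must find in it a \emph{single} point that reaches a set of volume $\nu$. The growth estimate (5) cannot be applied point by point, because the drift can eject any small reachable set completely. We shall follow many candidate points at once, charge a price for each, and raise the price gradually.

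For a finite list $\A=(A_1,\dots,A_K)$ of compact subsets of $\X$ and a price $\lambda>0$, define
\begin{equation}
J(\A,\lambda)=\max_{\pi\in\mathbb R^K_{\ge0}}\Big\{\int\frac{s}{1+s}-\lambda\sum_i\pi_i\Big\},\qquad s=\sum_i\pi_i1_{A_i}. \tag{9}
\end{equation}
The maximum exists because the integral is at most one, and it is nonnegative. Every maximiser satisfies
\begin{equation}
\int_{A_i}(1+s)^{-2}\le\lambda,\quad\text{with equality if }\pi_i>0. \tag{10}
\end{equation}
For a maximiser put $z=s/(1+s)$, $\Psi=\int z$ and $M=\lambda\sum_i\pi_i$. Multiplying (10) by $\pi_i$ and summing gives
\begin{equation}
M=\int z(1-z)\le\frac14,\qquad J(\A,\lambda)=\Psi-M=\int z^2. \tag{11}
\end{equation}

\emph{Lemma 3.} Under Assumptions 1 and 3 the following hold.

1) $J(\A,\lambda)$ does not decrease when the sets are enlarged, and it tends to $\mu(\bigcup_iA_i)$ as $\lambda\downarrow0$.

2) Replacing every $A_i$ by $g(A_i,w)\cap\X$ lowers $J$ by at most $\delta$.

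3) If $J(\A,\lambda)>0$, then $\mu(A_i)>\lambda$ for some $i$.

4) For any integer $K'\ge1/(4\lambda)$, some union of at most $K'$ of the sets has measure at least $J(\A,\lambda)$.

\emph{Proof:} 1) Monotonicity and the bound $J\le\mu(\bigcup_iA_i)$ are clear. Taking all $\pi_i=t$ gives $J\ge\mu(\bigcup_iA_i)\,t/(1+t)-\lambda Kt$ for every $t>0$.

2) Keep $\pi$ fixed, and let $s'$ correspond to the new sets. For $t>0$ the set $\{s\ge t\}$ is compact, and $g(\{s\ge t\},w)\cap\X\subseteq\{s'\ge t\}$. By (3), $\mu\{s'\ge t\}\ge\mu\{s\ge t\}-\delta$. Integrate this against $(1+t)^{-2}dt$ over $(0,\infty)$.

3) Since $z\le s$, we have $J\le\sum_i\pi_i(\mu(A_i)-\lambda)$.

4) We may assume that the maximiser is nonzero. By (11), $\sum_i\pi_i\le K'$. Draw $K'$ indices independently, with probabilities proportional to $\pi_i$. A point is covered with probability
\[
1-\Big(1-\frac{s}{\sum_i\pi_i}\Big)^{K'}\ge1-e^{-s}\ge z.
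\]
The expected measure of the union is thus at least $\Psi\ge J$. \hfill$\square$

The next lemma is the key estimate. The input makes small sets grow or overlap quickly, and this pays for a rise in the price.

\emph{Lemma 4.} Let $n\ge2$ and $0<\alpha\le\bar\alpha\le1/4$, and put
\begin{equation}
\lambda(\alpha)=\frac{\alpha^3}{64\bar\alpha^2},\qquad\kappa=b\eta(\alpha),\qquad\bar\kappa=b\eta(\bar\alpha). \tag{12}
\end{equation}
Suppose that $\kappa\le1/2$ and $0<\lambda'\le(1+\kappa/9)\lambda(\alpha)$. Let $J=J(\A,\lambda(\alpha))$ and $J'=J((T_bT_bA_i)_i,\lambda')$. Then
\begin{equation}
J'\ge J-\bar\kappa/32,\qquad\text{and}\qquad J'\ge(1+\bar\kappa/36)J\ \text{ if }J\le\bar\alpha/4. \tag{13}
\end{equation}

\emph{Proof:} Let $\pi$ attain $J$, with $z$, $\Psi$, $M$ as above. For $j=0,1,2$ put
\[
s_j=\sum_i\pi_i1_{T_b^jA_i},\qquad p_j=\frac1{1+s_j}.
\]
Then $p_0\ge p_1\ge p_2$ and $z=1-p_0$. Let $\Gamma=\int(p_0-p_2)\ge0$. Using $\pi$ as a candidate for $J'$ gives
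\begin{equation}
J'\ge J+\Gamma-\kappa M/9. \tag{14}
\end{equation}
The symmetry of $T_b$ implies
\begin{equation}
s_0(x)\le s_1(y)\le s_2(x)\quad\text{whenever }x\in\X\text{ and }y\in T_b\{x\}. \tag{15}
\end{equation}

In the first step, we bound $\Gamma$ using the growth of the individual sets. Let $\tau=\lambda(\alpha)/\alpha=(\alpha/(8\bar\alpha))^2$. Fix $i$, and for $t>0$ put
\[
E_t=A_i\cap\{p_2^2>t\},\qquad E'_t=T_bA_i\cap\{p_1^2>t\}.
\]
By (15), $E_t\subseteq T_bE_t\subseteq E_t'$. By (10) and $p_2\le p_0$, we have $\mu(E_t)\le\lambda(\alpha)/t\le\alpha$ for $t\ge\tau$. For these $t$, Lemma 1 gives $\mu(E'_t)\ge(1+\kappa)\mu(E_t)$. Integrate over all $t>0$, multiply by $\pi_i$ and sum over $i$ to get
\begin{equation}
\int\big(s_1p_1^2-s_0p_2^2\big)\ge\kappa\int s_0\,(p_2^2-\tau)_+. \tag{16}
\end{equation}
Since $s_jp_j^2=p_j(1-p_j)$ and $s_0p_0=z\le1$, we have pointwise
\[
s_1p_1^2-s_0p_0^2\le p_0-p_2,\qquad s_0(p_0^2-p_2^2)\le2(p_0-p_2),\qquad s_0\min\{p_2^2,\tau\}\le\sqrt\tau\,z.
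\]
So the left side of (16) is at most $3\Gamma$. As $\int s_0p_0^2=M$, the right side is at least $\kappa(M-2\Gamma-\sqrt\tau\Psi)$. Moreover $\kappa\sqrt\tau=b\alpha\eta(\alpha)/(8\bar\alpha)\le\bar\kappa/8$. With $\kappa\le1/2$ we obtain
\begin{equation}
4\Gamma\ge\kappa M-\bar\kappa\Psi/8. \tag{17}
\end{equation}
The first claim follows from (14), (17) and $\Psi\le1$.

In the second step, assume $J\le\bar\alpha/4$ and use the growth of the level sets of $z$. By (15), $T_b\{z>t\}\subseteq\{1-p_2>t\}$. For $t\ge1/2$, (11) gives $\mu\{z>t\}\le4J\le\bar\alpha$. Lemma 1 and integration over $t$ give $\Gamma\ge\bar\kappa\int(z-1/2)_+$. On $[0,1]$ we have $(z-1/2)_+\ge z/2-z(1-z)$. Since $\bar\kappa\le\kappa$, it follows that
\begin{equation}
\Gamma\ge\bar\kappa\Psi/2-\kappa M. \tag{18}
\end{equation}
Adding twice (17) to (18) yields $9\Gamma\ge\kappa M+\bar\kappa\Psi/4$. The second claim follows from (14) and $\Psi\ge J$. \hfill$\square$

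It remains to choose a terminal cost for the stability result. Under Assumptions 1, 3 and 4, consider the nominal system
\begin{equation}
x^+=g_0(x)+u,\qquad x\in\X,\quad u\in(a/2)D. \tag{19}
\end{equation}
By (5), the set reached from any point in $j$ steps has measure at least
\begin{equation}
\big(1-(1-a/2)^j\big)^n\ge(1-e^{-aj/2})^n. \tag{20}
\end{equation}
The same bound holds for the set of states that reach the origin in $j$ steps, because the predecessors of a set $B$ form $g_0^{-1}(T_{a/2}B)$. Fix $j_0$ for which the bound exceeds $1/2$. The two sets then intersect, so every state can be steered to the origin in $2j_0$ steps.

Let $V_f(x)$ be the least sum of stage costs along such a trajectory. It is bounded, and it is lower semicontinuous by compactness. Near the origin $V_f(x)\le l(x,-g_0(x))$, so $V_f(x)\le c_2(\|x\|)$ on $\X$ for some $c_2\in\mathcal K_\infty$. Shifting an optimal trajectory shows that its first input $u_0(x)$ satisfies
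\begin{equation}
V_f(g_0(x)+u_0(x))\le V_f(x)-l(x,u_0(x)). \tag{21}
\end{equation}

\subsection{Theoretical analysis}

We begin with general plants.

\emph{Theorem 1.} Let Assumptions 1 and 2 hold.

1) If $\F$ is a terminal family of order $L$, then the algorithm (7)--(8) is recursively feasible for every disturbance sequence. It is feasible at $k=0$ for all $x(0)$ in the nonempty set $\mathrm{cl}\,G(\w_{[0,L)})$.

2) Conversely, a plant that is safe with preview $N$ has a terminal family of order $N$.

\emph{Proof:} 1) Shift a feasible input sequence by one step and append the input of Lemma 2. The result is feasible at the next time. The set $G(\w_{[0,L)})$ is nonempty because $\X\in\F$, and its closure lies in $\X_f(\w_{[0,2L)})$. From any of these states, $H$ applications of Lemma 2 give a feasible sequence.

2) Fix a safe controller. For $\mathbf h\in\W^k$, let $A(\mathbf h)$ be the set of values of $x(k)$ over all disturbance sequences that begin with $\mathbf h$. Let $\F$ consist of the subsets of $\X$ that contain some $A(\mathbf h)$. Take $\w\in\W^N$. All sequences that begin with the concatenation $\mathbf h\w$ produce the same state $x(k)=x\in A(\mathbf h)$. Hence $A(\mathbf h\w)\subseteq\R(x,\w)$, that is, $x\in G(\w)$. \hfill$\square$

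The main result gives a terminal family that depends on the drift only through $\delta$.

\emph{Theorem 2.} Let Assumptions 1--3 hold. Then $\F_\nu$ is a terminal family of order $L$ in each of the following cases.

1) $\delta\le a/5$, with $\nu=1/2$ and $L=\lceil87n/a\rceil$.

2) $\delta\le2^{-17}a$, with
\begin{equation}
r=\max\Big\{a,\ \Big(\frac{2^{15}\delta}{a}\Big)^{\frac1{n-1}}\Big\},\qquad\nu=\frac{r^n}{64},\qquad L=1+\Big\lceil\frac{60}{a}\ln\frac1{1-r}\Big\rceil. \tag{22}
\end{equation}

In either case the algorithm (7)--(8) is recursively feasible. For every initial preview, its feasible initial states have measure at least $1-\nu$.

\emph{Proof:} Put $\bar\alpha=1/4$ in case 1 and $\bar\alpha=r^n$ in case 2. In case 2 we have $r=a\le1/2$ or $r^{n-1}\le1/4$, so again $\bar\alpha\le1/4$. Also $r^n\ge ar^{n-1}\ge2^{15}\delta$ in that case. In both cases, therefore, $\delta\le\nu/5$.

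Fix a compact $A\subseteq\X$ with $\mu(A)\ge\nu$ and a sequence $\w=(w_0,\dots,w_{L-1})$. We must find $x\in A$ with $\mu(\R(x,\w))\ge\nu$.

In the first step, we select finitely many candidates. The compact set $Y=g(A,w_0)\cap\X$ has measure at least $4\nu/5$. If $y=g(x,w_0)\in Y$, then $\R(x,w_0)$ contains $T_a\{y\}$, which is a neighbourhood of $y$ in $\X$. Hence there are $x_1,\dots,x_K\in A$ such that the sets $\R(x_i,w_0)$ cover $Y$. Let $\A_j$ be the list of the sets $\R(x_i,\w_{[0,j+1)})$. By Lemma 3, there is $\alpha_0\in(0,\bar\alpha]$ such that
\[
J_0:=J(\A_0,\lambda(\alpha_0))\ge3\nu/4.
\]

In the second step, we follow $J$ through time while raising the price. Choose an integer $m$ so large that $b=a/(2m)$ satisfies $b\eta(\alpha_0)\le\bar\alpha$. By (2), every $B\subseteq\X$ satisfies
\[
\R(B,w)\supseteq(T_bT_b)^m\big(g(B,w)\cap\X\big).
\]
To pass from $\A_j$ to $\A_{j+1}$, we thus apply part 2 of Lemma 3, then Lemma 4 a total of $m$ times, and then monotonicity. At each use of Lemma 4 we replace the current value $\alpha=\xi^n$ by $\alpha'=(\xi')^n$, where
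\[
\xi'=\min\{\bar\alpha^{1/n},\ \xi+b(1-\xi)/30\}.
\]
This is permitted. Indeed $\alpha\ge\alpha_0$, so $\kappa=nb(1-\xi)/\xi\le\bar\alpha\le1/4$, and
\[
\frac{\lambda(\alpha')}{\lambda(\alpha)}\le\Big(1+\frac{\kappa}{30n}\Big)^{3n}\le e^{\kappa/10}\le1+\frac\kappa9.
\]
Each use also gives $J'\ge\min\{\bar\alpha/64,(1+\bar\kappa/36)J\}$. For $J>\bar\alpha/4$ this follows from the first bound in (13) and $\bar\kappa\le\bar\alpha$.

Let $\alpha_j$ be the value after $mj$ updates, and put $J_j=J(\A_j,\lambda(\alpha_j))$. Since $mb=a/2$, we obtain
\begin{align}
\alpha_j^{1/n}&\ge\min\{\bar\alpha^{1/n},\ 1-e^{-aj/60}\}, \tag{23}\\
J_{j+1}&\ge J_j-\delta-a\eta(\bar\alpha)/64, \tag{24}\\
J_{j+1}&\ge\min\big\{\bar\alpha/64,\ (1+a\eta(\bar\alpha)/72)(J_j-\delta)\big\}. \tag{25}
\end{align}
These estimates do not involve $K$, $\alpha_0$ or $m$.

In the third step, we finish case 2. Here
\[
a\bar\alpha\eta(\bar\alpha)=anr^{n-1}(1-r)\ge ar^{n-1}(1-r^n)\ge\tfrac34\,2^{15}\delta\ge72\cdot256\,\delta,
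\]
so $(a\eta(\bar\alpha)/72)(\nu/4)\ge\delta$. If $J_j\ge\nu/2$, then $J_j-\delta\ge\nu/4$, and (25) gives $J_{j+1}\ge\nu/2$. By induction $J_{L-1}>0$. By (22) and (23), $\alpha_{L-1}=\bar\alpha$, so the final price is $\lambda(\bar\alpha)=\nu$. Part 3 of Lemma 3 now gives an index $i$ with $\mu(\R(x_i,\w))>\nu$.

In the fourth step, we finish case 1. Here $J_0\ge3/8$ and $\eta(\bar\alpha)=n(4^{1/n}-1)\le2$. By (24), $J$ falls by at most $a/5+a/32\le a/4$ per step. Take $j=\lfloor1/(2a)\rfloor$, so that $1/4\le aj\le1/2$. Then $J_j\ge1/4$. By (23), $\alpha_j^{1/n}\ge1-e^{-1/240}\ge2^{-8}$, and so $\lambda(\alpha_j)\ge2^{-24n-2}$. By part 4 of Lemma 3, at most $2^{24n}$ of the candidates jointly reach a set of measure at least $1/4$ at time $j+1$.

We reduce these candidates to one by halving. Let $B$ be compact with $\mu(B)\ge y$, where $1/4\le y\le1/2$. Then $t=y-\delta$ lies in $[3/20,1/2]$, where $t\ln(1/t)\ge17/60$. By (2), (3) and (5),
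\[
\mu(\R(B,w))\ge t+at\ln(1/t)\ge y+a/12.
\]
A joint reachable set of measure at least $1/4$ therefore has measure at least $1/2$ after $\lceil3/a\rceil$ steps, and at all later times. At that point split the candidates into two halves. One half jointly reaches measure at least $1/4$. Keep that half and repeat. After at most $24n$ splits one candidate remains, and one more round brings its reachable set to measure at least $1/2$. The total number of steps is at most
\[
1+j+(24n+1)\lceil3/a\rceil\le(84n+4.5)/a\le L.
\]

Thus $\F_\nu$ is a terminal family in both cases, and Theorem 1 applies. Finally, $\X\setminus\mathrm{cl}\,G(\w)$ contains no compact set of measure at least $\nu$. By inner regularity its measure is at most $\nu$. \hfill$\square$

\emph{Theorem 3.} Let Assumptions 1--4 hold. Take $\F_\nu$ and $L$ from either case of Theorem 2, and take $V_f$ from Section III-B. Then there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that every initially feasible closed-loop trajectory satisfies the constraints and
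\begin{equation}
\|x(k)\|\le\beta(\|x(0)\|,k)+\gamma\Big(\sup_{j\ge0}\|w(j)\|\Big),\qquad k\ge0. \tag{26}
\end{equation}

\emph{Proof:} Write $\omega=\sup_j\|w(j)\|$. By uniform continuity there is $\omega_0>0$ such that $g(x,w)-g_0(x)\in(a/2)D$ for $x\in\X$ and $\|w\|\le\omega_0$. The constraints hold by Theorem 2. This already gives (26) for $\omega>\omega_0$, provided that $\gamma(\omega_0)\ge\max_{\X}\|x\|$.

Now let $\omega\le\omega_0$. Adding $g_0(x)-g(x,w)$ to an input of (19) gives an input in $aD$, and with it the plant reproduces the transition of (19). By (20), $\mu(\R(x,\w))\ge(1-e^{-aL/2})^n$ for every $x\in\X$ and every window $\w$ of length $L$. This is at least $1/2$ in case 1 and at least $r^n$ in case 2. Hence $\X_f=\X$ at all times.

The input $u=u_0(x)+g_0(x)-g(x,w)$ keeps the state in $\X$. By (21) and uniform continuity, it satisfies
\[
l(x,u)+V_f(g(x,w)+u)\le V_f(x)+\rho(\omega)
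\]
for some $\rho\in\mathcal K_\infty$. We can use this input $H$ times in succession, or append it to the shifted optimal sequence. With $c_1(t)=\lambda_{\min}(Q)t^2$, this gives
\begin{gather}
c_1(\|x(k)\|)\le V^0(k)\le c_2(\|x(k)\|)+H\rho(\omega), \tag{27}\\
V^0(k+1)\le V^0(k)-c_1(\|x(k)\|)+\rho(\omega). \tag{28}
\end{gather}
Put $c_3(t)=c_1(c_2^{-1}(t/2))$ and $\bar\rho=\rho(\omega)+c_3(2H\rho(\omega))$. By (27), $c_3(V^0(k))\le c_1(\|x(k)\|)+c_3(2H\rho(\omega))$. Hence
\[
V^0(k+1)\le V^0(k)-c_3(V^0(k))+\bar\rho.
\]
So $V^0$ falls by at least $c_3(V^0)/2$ while $V^0\ge c_3^{-1}(2\bar\rho)$, and it never leaves $[0,c_3^{-1}(2\bar\rho)+\bar\rho]$ after entering. The usual comparison argument \cite{16} gives $\beta_0\in\mathcal{KL}$ with $V^0(k)\le\max\{\beta_0(V^0(0),k),\,c_3^{-1}(2\bar\rho)+\bar\rho\}$. With (27), this proves (26). \hfill$\square$

We next show that Theorem 2 cannot be improved in order. Let $N^*(n,a,\delta)$ be the least $N\ge1$ such that every plant satisfying Assumptions 1 and 3 with these parameters is safe with preview $N$.

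\emph{Theorem 4.} Let $n\ge2$ and $0<a\le1/2$, and put $\Theta=(\delta/a^n)^{1/(n-1)}$.

1) There is an absolute constant $C$ such that, for $0\le\delta\le a/5$,
\begin{equation}
\frac{1+\Theta}{97}\ \le\ N^*(n,a,\delta)\ \le\ Cn\,(1+\Theta). \tag{29}
\end{equation}
The algorithm (7)--(8) attains the upper bound. The factor $n$ can be omitted when $a\Theta\le2^{-17}$.

2) For $\delta>a$, there are a plant in the class and a disturbance sequence for which every trajectory leaves $\X$.

Both lower bounds hold for plants in which $g(x,0)=x$ and every $g(\cdot,w)$ is a volume-preserving homeomorphism of $\mathbb R^n$.

\emph{Proof:} Put $q=a\Theta=(\delta/a)^{1/(n-1)}$. Taking $H=1$ gives $N^*\le2L+1$. If $q\le2^{-17}$, then case 2 of Theorem 2 applies with $r\le\max\{a,2^{15}q\}\le1/2$. Hence $L\le2+120r/a\le122+120\cdot2^{15}\Theta$. If $q>2^{-17}$, then $1/a<2^{17}\Theta$, and case 1 gives $L\le1+87\cdot2^{17}n\Theta$. This proves the upper bounds.

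For the lower bound we may assume $\delta>0$. Let $\X$ be the unit ball, and let $\U=aD$ be the ball of radius $\varepsilon=2a$. Put $\varphi(t)=\min\{1,t_+\}$ and $R_0=q/8$. The disturbance is $w=(c,\Omega,e)$, where $\|c\|\le1$, $\|e\|\le2\varepsilon$, and $\Omega$ is a skew-symmetric matrix of operator norm at most $\pi$. The drift applies first the vortex
\[
x\mapsto c+\exp\Big(\varphi\Big(\frac{1-\|c\|-\|x-c\|}{\varepsilon}\Big)\Omega\Big)(x-c)
\]
and then the jet
\[
x\mapsto x+\varphi\big(2-\mathrm{dist}(x,\mathbb Re)/R_0\big)\,e.
\]
It is continuous in $(x,w)$, and $g(x,0)=x$.

The vortex rotates each sphere about $c$ and is the identity outside a ball contained in $\X$. The jet slides each line parallel to $e$ along itself by at most $2\varepsilon$, and it moves only the lines within distance $2R_0$ of the axis. Both are volume-preserving homeomorphisms, and only the jet takes points out of $\X$. The volumes of the unit balls in dimensions $n-1$ and $n$ have ratio at most $n/2$, as an inscribed double cone shows. The leak is therefore at most
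\[
2\varepsilon\,(2R_0)^{n-1}\,\frac n2=\frac{2n}{4^{n-1}}\,\delta\le\delta.
\]

Suppose that $N+1\le\Theta/48$. Then $d=(N+1)\varepsilon$ satisfies $3d\le R_0<1$. Let the first $N$ disturbances be zero. This fixes the initial state $x(0)=y$, which we write as $y=\|y\|e_0$ with $\|e_0\|=1$. Whatever the inputs, $\|x(N)-y\|\le N\varepsilon$.

If $\|y\|\ge1-d$, put $y'=y$ and $w(N)=0$. Otherwise put $y'=(1-d)e_0$. In that case let $w(N)$ have $c=(y+y')/2$ and $e=0$, and let $\exp\Omega$ be a half-turn in a plane containing $e_0$. Since $1-\|c\|-\varepsilon=\|y-c\|+N\varepsilon$, the vortex is rigid on the ball of radius $N\varepsilon$ about $y$, and it maps $y$ to $y'$. In both cases $\|x(N+1)-y'\|\le d$. Thus $e_0^Tx(N+1)\ge1-2d$, and $x(N+1)$ is within distance $d$ of the axis $\mathbb Re_0$.

For the next $2N+3$ steps take $w=(0,0,2\varepsilon e_0)$. The distance to the axis grows by at most $\varepsilon$ per step, so it is at most $3d\le R_0$ at the start of each of these steps. Each step therefore raises $e_0^Tx$ by at least $\varepsilon$. At the end $e_0^Tx\ge1+\varepsilon$, so the plant is not safe with preview $N$. Hence $2N^*\ge N^*+1>\Theta/48$. Together with $N^*\ge1$, this proves the lower bound in (29).

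For part 2 take $\X=[-1/2,1/2]^n$, $\U=[-a,a]^n$, $\W=[-\delta,\delta]$ and $g(x,w)=x+(w,0,\dots,0)^T$. The leak is at most $\delta$. The constant disturbance $w=\delta$ raises the first coordinate by at least $\delta-a>0$ at every step. \hfill$\square$

\emph{Remark 2.} Suppose that $g$ is the time-$h$ map of an incompressible flow whose outward flux through $\partial\X$ is at most $\Phi$, and that $\U$ is a ball of radius $hv$. Let $\X$ have diameter $\ell\ge2hv$. We may take $a=hv/\ell$ and $\delta=h\Phi/\mathrm{vol}(\X)$; see \cite{18} for the flux bound. The condition $\delta\le a/5$ becomes $\Phi\le v\,\mathrm{vol}(\X)/(5\ell)$, and $h\Theta$ does not depend on $h$. For a disc in the plane, the preview \emph{time} is $O(h+\Phi/v^2)$. The peak speed of the flow does not appear.

\section{Implementation issues}

Throughout this section Assumptions 1 and 3 hold with $\delta\le a/10$. Theorem 2 then applies to the reduced input set $(a/2)D$, and $\nu$ and $L$ denote the resulting values. The other half of the authority is held in reserve.

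\subsection{Calculation of the terminal conditions}

A recursively feasible terminal constraint can be computed on a finite graph.

\textbf{Offline:} Cover $\X$ by finitely many compact cells $C_\zeta\subseteq\X$, with nodes $\zeta\in C_\zeta$. Take the cells so small that $x-\zeta$ and $g(x,w)-g(\zeta,w)$ lie in $(a/4)D$ for all $x\in C_\zeta$ and $w\in\W$. Call a set of nodes \emph{large} if the union of its cells has measure at least $\nu$.

\textbf{Online:} For each previewed $w$, join $\zeta$ to $\zeta'$ if $\zeta'-g(\zeta,w)\in aD$. Evaluate (4) and (6) on this graph by Boolean matrix products, with the large sets as $\F$. Then solve (7)--(8) with the resulting set of nodes as the terminal set.

Every edge is an exact admissible transition of the plant. Conversely, suppose that an input in $(a/2)D$ takes $x\in C_\zeta$ to $x'\in C_{\zeta'}$. Then
\[
\zeta'-g(\zeta,w)=(\zeta'-x')+(x'-g(x,w))+(g(x,w)-g(\zeta,w))\in aD,
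\]
so $\zeta$ is joined to $\zeta'$. Now apply Theorem 2 to the union of the cells of a large set. The node of the point obtained reaches a large set in $L$ steps. The large sets therefore form a terminal family for the graph, and the proofs of Lemma 2 and of recursive feasibility apply unchanged.

The work for the terminal set is polynomial in $L$ and in the number of cells. That number is exponential in $n$ and, unlike the preview length, depends on the regularity of $g$. Theorem 3 and the bound on the measure of feasible initial states are claimed only for the exact set (6).

\subsection{Inexact preview}

A chaotic drift does not require exponentially accurate forecasts. Let $g(\cdot,w)$ be $\Lambda$-Lipschitz on $\mathbb R^n$ for each $w$. Let the forecast $\hat w(k)\in\W$ be fixed when it enters the window, and suppose that $\|g(x,w(k))-g(x,\hat w(k))\|\le E$ for all $x$. Run the algorithm on the model $\hat x^+=g(\hat x,\hat w)+\hat u$ with $\hat u\in(a/2)D$, from a feasible state $\hat x(0)=x(0)$. Apply to the plant
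\[
u=\hat u+g(\hat x,\hat w)-g(x,\hat w).
\]
Then $x^+-\hat x^+=g(x,w)-g(x,\hat w)$, so $\|x(k)-\hat x(k)\|\le E$ for all $k$. The state stays within distance $E$ of $\X$. The input is admissible if $(a/2)D$ contains the ball of radius $\Lambda E$. This requirement does not depend on $N$.

\section{Illustrative example}

Let $\X$ be the unit disc and $\U$ the disc of radius $2a$. The drift first rotates $x$ about the origin through the angle $w_1+w_2\|x\|^2$, and then applies the jet
\[
(x_1,x_2)\mapsto\big(x_1+w_3\,(1-|x_2-w_4|/d)_+,\ x_2\big).
\]
Here $|w_1|,|w_2|\le K$, $|w_3|\le\sigma$ and $|w_4|\le1$, with $\sigma>2a$. The jet may jump to a new position at every step.

This plant has no nonempty robust control invariant set, even if the input may depend on the current disturbance. To see this, choose a point of such a set whose first coordinate is less than $\sigma-2a$ below the supremum over the set. The disturbance $w=(0,0,\sigma,x_2)$ carries it beyond that supremum for every input. The terminal assumption of \cite{1} therefore cannot be met.

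Both maps preserve area, and the jet removes an area of at most $\sigma d$ from the disc. Assumptions 3 and 4 thus hold with $\delta=\sigma d/\pi$. If $\sigma d\le\pi a/5$, Theorems 2 and 3 give recursive feasibility and ISS with $N=2\lceil174/a\rceil+1$, for every $K$ and every ratio $\sigma/a$. For instance, $a=10^{-4}$, $\sigma=0.02$ and $d=0.003$ are admissible, and the jet is then 100 times stronger than the input. The certified preview is about 348 times the time that the input needs to cross the disc. The constants have not been optimised.

\section{Conclusions}

For fully actuated plants with convex state constraints and exact preview, recursive feasibility does not require the input to dominate the disturbance anywhere. It is enough that the volume leak is at most one fifth of the input authority. In fixed dimension, the worst-case preview then has the order $1+(\delta/a^n)^{1/(n-1)}$, and MPC with a terminal condition on reachable volume attains it. Three questions remain open: the exact threshold between $a/5$ and $a$, the true dependence on $n$ in (29) when $a\Theta$ is not small, and a comparable volume criterion for plants with fewer inputs than states.

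\end{document}
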